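# Projection algorithms with cross-validated memory: a sharp, dimension-free linear rate for convex signal recovery from Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $x^*$ belong to a closed convex set $C\subset\mathbb R^n$, and let $m_0$ be the statistical dimension of the tangent cone of $C$ at $x^*$. We study how fast $x^*$ can be computed from $m\ge m_0$ Gaussian measurements. We propose a method that uses one projection per iteration and knows neither a Lipschitz constant nor $m_0$. For fixed $\beta\in(0,1/2)$, with probability tending to one as $m\to\infty$, each of its first $\lfloor m^\beta\rfloor$ iterations multiplies the noiseless error by at most $\sqrt{m_0/m}+o(1)$. The bounds are explicit, are uniform in $n$ and $C$, and extend to Gaussian noise. For noiseless data, large $m$, and $m-m_0\ge m^{4/5}\log^3m$, a restarted version keeps this rate, in expected cost, to arbitrary accuracy. The factor $\sqrt{m_0/m}$ is optimal in the worst case over $C$: on a subspace, no method based on matrix-vector products improves it asymptotically within $o(\sqrt{m_0})$ iterations.

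**KEYWORDS** Variational inequality problem; projection method; signal processing problem; phase transition; linear convergence; lower complexity bound

**MATHEMATICS SUBJECT CLASSIFICATIONS** 65K15; 90C25; 94A12; 60B20; 68Q25

## 1. Introduction

This paper concerns the number of iterations needed to solve the variational inequalities of signal recovery. Let $C\subset\mathbb R^n$ be closed and convex. An unknown signal $x^*\in C$ is observed through

$$y=Bx^*+\sigma\xi, \tag{1}$$

where $\sigma\ge0$, and $B\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ have independent standard normal entries. The usual estimator solves

$$\text{find }\hat x\in C\text{ such that }\langle A\hat x,x-\hat x\rangle\ge0\quad\forall x\in C,\qquad Ax:=B^{\mathsf T}(Bx-y). \tag{VIP}$$

When $C$ is an $\ell^1$ ball, this is the LASSO.

Tan and Li [1, Example 5.3 and Remark 5.2] tested inertial projection and contraction algorithms with self-adaptive step sizes on this model. A few dozen iterations sufficed, and the count grew with the number of nonzero entries of $x^*$. The error oscillated, and they left the reduction of this oscillation as future work. Their convergence theorems give no rate. This raises three questions. What determines the number of iterations? How small can it be? Can the best rate be reached without tuning to the signal and without oscillation?

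The number of *measurements* needed is well understood. Put

$$K:=\overline{\operatorname{cone}}(C-x^*),\qquad m_0:=\mathbb E\|P_Kg\|^2,\qquad g\sim N(0,I_n). \tag{2}$$

For $\sigma=0$, the probability that $x^*$ is the only solution of (VIP) rises from nearly zero to nearly one as $m$ crosses $m_0$ [2,3]. For the $\ell^1$ ball this is the Donoho–Tanner phase transition [4].

Two lines of work address the number of *iterations*. The first gives finite-sample bounds for gradient projection. Oymak, Recht and Soltanolkotabi [5] obtained rates independent of $n$ when $m$ exceeds a constant multiple of $m_0$. With a step size near $1/m$, their contraction factor is essentially $\sqrt{8m_0/m}$. To reach the phase transition they use a shorter step, and the factor becomes $1-c(\sqrt m-\sqrt{m_0})^2/(m+n)$. This deteriorates as $n/m$ grows.

The second line concerns approximate message passing [6]. Berthier, Montanari and Nguyen [7] obtained the factor $\sqrt{m_0/m}$ for general convex sets. Their result is a limit theorem, in which the number of iterations is fixed and $m,n\to\infty$ proportionally. Finite-sample results cover about $\log n/\log\log n$ iterations with coordinatewise nonlinearities [8], or polynomially many iterations for particular coordinatewise nonlinearities [9]. The general dimension-free bounds of [10] grow exponentially with the number of iterations.

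Thus the value $\sqrt{m_0/m}$ is known from asymptotic theory. To our knowledge, it had not been attained at finite size for arbitrary $C$ and $n$, either over polynomially many iterations or to arbitrary accuracy. Our results for the model (1) are as follows.

1. For $m_0\le m$ and fixed $\beta\in(0,1/2)$, Algorithm 3.1 satisfies
$$\|x_{t+1}-x^*\|\le\Big(\sqrt{m_0/m}+o(1)\Big)\sqrt{\|x_t-x^*\|^2+\sigma^2},\qquad t<\lfloor m^\beta\rfloor,$$
with high probability (Theorem 3.1 and Corollary 3.1). The error term and the probability depend only on $m$ and $\beta$. When the factor is below one, the error decreases at each of these iterations until it reaches the noise floor.

2. For $\sigma=0$, large $m$, and $m-m_0\ge m^{4/5}\log^3m$, Algorithm 3.2 converges to $x^*$ on an event of high probability. Its expected cost on this event corresponds to the same factor for every target accuracy, apart from an additive start-up cost (Theorem 3.2).

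3. If $C$ is a subspace, no adaptive or randomized method using products with $B$ and $B^{\mathsf T}$ has an asymptotically better factor during $o(\sqrt{m_0})$ iterations (Theorem 4.1).

The new device is a replacement for the Onsager correction of message passing. We orthonormalize the past residuals and recombine them with coefficients read from a small block of held-out measurements. These coefficients are measured afresh at each iteration, so their errors do not accumulate. No derivative of $P_C$ appears.

Several ingredients are borrowed. Gaussian conditioning comes from [11,12], and it is combined with Gram–Schmidt bases in [9]. Lemma 3.1 is a nonlinear form of the bidiagonalization of a Gaussian matrix [13,14]. Adding noise in order to reuse data is an idea from adaptive data analysis [15]. Lemma 3.3 follows the pattern of local conditional gradient arguments [16]. Theorem 4.1 is a finite-sample counterpart of the asymptotic lower bounds in [17], and it enlarges the queries to block Krylov spaces as in [18].

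Section 2 collects the tools. Section 3 presents and analyzes the two algorithms, and Section 4 proves the lower bound. Section 5 gives applications, and Section 6 concludes.

## 2. Preliminaries

The metric projection onto $C$ satisfies

$$\langle z-P_Cz,\ x-P_Cz\rangle\le0\qquad\forall z\in\mathbb R^n,\ x\in C. \tag{3}$$

For a closed convex cone $K$,

$$\|P_Kz\|=\max\{\langle z,h\rangle:h\in K,\ \|h\|\le1\}. \tag{4}$$

A vector or matrix is called *standard Gaussian* if its entries in orthonormal bases are independent $N(0,1)$ variables. The norm $\chi_\nu$ of a standard Gaussian vector in $\mathbb R^\nu$ has mean in $[\sqrt{\nu-1},\sqrt\nu]$. Hence Gaussian concentration gives, for integers $k\ge T\ge1$ and $k-T<\nu\le k$,

$$\mathbb P\big(|\chi_\nu-\sqrt k|>\sqrt T+s\big)\le2e^{-s^2/2}\qquad(s>0). \tag{5}$$

We write $\operatorname{GS}(r_0,\dots,r_t)$ for the matrix produced by Gram–Schmidt orthonormalization. Its column $j$ is the normalized component of $r_j$ orthogonal to $r_0,\dots,r_{j-1}$. If that component vanishes, the column is zero.

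**Lemma 2.1:** *Let $x^*\in C$ and let $K$ be as in (2). For all $z,e\in\mathbb R^n$,*
$$\|P_C(x^*+z+e)-x^*\|\le\|P_Kz\|+\|e\|.$$

**Proof:** The vector $h=P_C(x^*+z+e)-x^*$ lies in $K$. By (3) with $x=x^*$ and then (4), we have $\|h\|^2\le\langle z+e,h\rangle\le(\|P_Kz\|+\|e\|)\|h\|$. ■

The next lemma is Gordon's inequality. We have bounded the Gaussian width by $\sqrt{m_0}$, using (4).

**Lemma 2.2 ([19]; see also [3,5]):** *Let $K\subset\mathbb R^n$ be a closed convex cone with $\mathbb E\|P_Kg\|^2=m_0$. Let $\Gamma\in\mathbb R^{k\times n}$ be standard Gaussian and let $s>0$. Each of the following statements holds with probability at least $1-e^{-s^2/2}$:*
$$\|\Gamma h\|\le(\sqrt k+\sqrt{m_0}+s)\|h\|\quad\forall h\in K,$$
$$\|\Gamma h\|\ge(\sqrt{k-1}-\sqrt{m_0}-s)\|h\|\quad\forall h\in K.$$

For a subspace, $m_0$ is its dimension, and these are the usual singular value bounds.

**Lemma 2.3 ([11,12]):** *Let $\Gamma$ be standard Gaussian. Suppose that finitely many products $\Gamma v$ or $\Gamma^{\mathsf T}u$ are revealed in succession. Each $v$ or $u$ is a measurable function of the earlier products and of random variables independent of $\Gamma$. Let $X$ and $Y$ be the spans of the vectors $v$ and $u$, respectively. Conditionally on all this information, the map $P_{Y^\perp}\Gamma:X^\perp\to Y^\perp$ is standard Gaussian.*

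## 3. Main results

We work under the following conditions.

(C1) The set $C\subset\mathbb R^n$ is closed and convex, $x^*\in C$ is fixed, and $K$ and $m_0$ are given by (2).

(C2) The data follow (1), and the starting point is independent of $(B,\xi)$.

(C3) The integers $T$ and $p$ satisfy $1\le T\le p$ and $M:=m-Tp\ge T$.

---

**Algorithm 3.1** The projection method with cross-validated memory

**Initialization:** Split the rows of $(B,y)$, in a fixed way, into a main block $(B_\circ,y_\circ)$ with $M$ rows and test blocks $(B_t,y_t)$, $0\le t<T$, with $p$ rows each. Take $x_0\in\mathbb R^n$.

**Iterative Steps:** For $t=0,\dots,T-1$, proceed as follows.

**Step 1.** Orthonormalize the residuals on the main block:
$$U_t=\operatorname{GS}(B_\circ x_0-y_\circ,\dots,B_\circ x_t-y_\circ).$$

**Step 2.** Compute coefficients on test block $t$:
$$Q_t=\operatorname{GS}(B_tx_0-y_t,\dots,B_tx_t-y_t),\qquad a_t=p^{-1/2}Q_t^{\mathsf T}(B_tx_t-y_t).$$

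**Step 3.** Set
$$x_{t+1}=P_C\big(x_t-M^{-1/2}B_\circ^{\mathsf T}U_ta_t\big).$$

---

**Remark 3.1:**

(i) If the residuals $Bx_j-y$ are stored, an iteration costs one projection, one product with $B$, one product with $B^{\mathsf T}$, and $O(n+mT)$ further operations. The method does not use $m_0$, $\sigma$ or $\|B\|$.

(ii) The search direction is a linear combination of the past gradients $B_\circ^{\mathsf T}(B_\circ x_j-y_\circ)$. In this sense the method is inertial.

(iii) If Step 2 were carried out on the main block, the method would reduce to gradient projection with step size $1/M$. The improvement therefore comes from computing the coefficients on other rows.

For the analysis we treat the noise as an extra column. Put
$$\Gamma=[B_\circ\ \ \xi_\circ],\qquad \Gamma_t=[B_t\ \ \xi_t],\qquad h_t=(x_t-x^*,-\sigma)\in\mathbb R^{n+1}.$$
These matrices are independent and standard Gaussian, and
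$$B_\circ x_j-y_\circ=\Gamma h_j,\qquad B_tx_j-y_t=\Gamma_th_j.$$
Write $U_t=[u_0,\dots,u_t]$, and define
$$V_t=[v_0,\dots,v_t]=\operatorname{GS}(h_0,\dots,h_t),\qquad c_t=V_t^{\mathsf T}h_t.$$
Then $h_t=V_tc_t$ and $\|c_t\|=\|h_t\|$. Fix $s>0$ and set $\ell=\sqrt T+s$.

The first lemma shows that $\Gamma^{\mathsf T}$ maps the observable basis $(u_j)$ to multiples of the unobservable basis $(v_j)$, plus exactly Gaussian vectors.

**Lemma 3.1:** *Suppose that (C1)–(C3) hold. On an extension of the probability space there are independent standard Gaussian vectors $g_0,\dots,g_{T-1}\in\mathbb R^{n+1}$ and random numbers $d_0,\dots,d_{T-1}$ such that*
$$\Gamma^{\mathsf T}u_j=d_jv_j+g_j\qquad\text{whenever }v_j\ne0. \tag{6}$$
*Moreover, $\max_j|d_j-\sqrt M|\le2\ell$ with probability at least $1-4Te^{-s^2/2}$.*

**Proof:** Condition on $x_0$ and on all test blocks. Reveal
$$\Gamma v_0,\ \Gamma^{\mathsf T}u_0,\ \Gamma v_1,\ \Gamma^{\mathsf T}u_1,\ \dots$$
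in this order. The products with indices below $j$ determine $x_j$, and hence $v_j$. Together with $\Gamma v_j$ they determine $u_j$. So Lemma 2.3 applies. Put
$$Y=\operatorname{span}(u_0,\dots,u_{j-1})=\Gamma\operatorname{span}(v_0,\dots,v_{j-1}).$$

Suppose that $v_j\ne0$. Given the past, $P_{Y^\perp}\Gamma v_j$ is standard Gaussian in $Y^\perp$. Its norm $\alpha_j$ therefore has the law of $\chi_\nu$, with $M-T<\nu\le M$. The vector $h_j$ is a positive multiple of $v_j$ plus a combination of earlier $v_i$. Hence $P_{Y^\perp}\Gamma v_j=\alpha_ju_j$, and
$$\langle\Gamma^{\mathsf T}u_j,v_j\rangle=\alpha_j,\qquad\langle\Gamma^{\mathsf T}u_j,v_i\rangle=0\quad(i<j).$$
Thus $\Gamma^{\mathsf T}u_j=\alpha_jv_j+\zeta_j$, where $\zeta_j\perp v_0,\dots,v_j$.

Now apply Lemma 2.3 after $\Gamma v_j$ has been revealed. Since $u_j$ is a known unit vector in $Y^\perp$, the vector $\zeta_j$ is conditionally standard Gaussian in $\{v_0,\dots,v_j\}^\perp$. Take a new independent variable $\gamma_j\sim N(0,1)$, and set
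$$g_j=\zeta_j+\gamma_jv_j,\qquad d_j=\alpha_j-\gamma_j.$$
This gives (6). If $v_j=0$, let $g_j$ be a new independent standard Gaussian vector and set $d_j=\sqrt M$.

In both cases $g_j$ is standard Gaussian conditionally on the past, which includes $g_0,\dots,g_{j-1}$. So the $g_j$ are independent. The bound on $d_j$ follows from (5), the inequality $\mathbb P(|\gamma_j|>s)\le2e^{-s^2/2}$, and a union bound. ■

The second lemma shows that Step 2 measures the coordinates of the error. Its accuracy does not depend on the conditioning of $h_0,\dots,h_t$.

**Lemma 3.2:** *Suppose that (C1)–(C3) hold, and put $\theta=2\ell/\sqrt p$. Then $a_{t,j}=0$ whenever $v_j=0$. With probability at least $1-T(2T+1)e^{-s^2/2}$,*
$$\|a_t-c_t\|\le\theta\|h_t\|,\qquad0\le t<T.$$

**Proof:** If $v_j=0$, then $\Gamma_th_j$ lies in the span of its predecessors. Column $j$ of $Q_t$ is then zero, so $a_{t,j}=c_{t,j}=0$. Delete these indices, and let $k\le T$ be the number that remain. There is nothing to prove if $k=0$.

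The points $x_0,\dots,x_t$ are independent of $\Gamma_t$. Conditionally on them, $\Gamma_tV_t$ is a standard Gaussian $p\times k$ matrix. The remaining $h_j$ and $v_j$ are related by a triangular matrix with positive diagonal. Hence their images under $\Gamma_t$ have the same Gram–Schmidt basis, and
$$\Gamma_tV_t=Q_tS,\qquad a_t=p^{-1/2}Sc_t,$$
where $S$ is upper triangular with positive diagonal.

By Bartlett's decomposition [20, Theorem 3.2.14], the entries of $S$ are independent, with $S_{ii}\sim\chi_{p-i+1}$ and $S_{ij}\sim N(0,1)$ for $1\le i<j\le k$. By (5), $\max_i|S_{ii}-\sqrt p|\le\ell$, except with probability at most $2Te^{-s^2/2}$.

Let $S'$ be the strictly upper triangular part of $S$. The coordinates of $S'c_t$ are independent centered normal variables with variances at most $\|c_t\|^2$. Therefore $\|S'c_t\|\le\ell\|c_t\|$, except with probability at most $e^{-s^2/2}$.

The two bounds give $\|Sc_t-\sqrt p\,c_t\|\le2\ell\|c_t\|$. A union bound over $t$ finishes the proof. ■

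We can now prove the main estimate.

**Theorem 3.1:** *Suppose that (C1)–(C3) hold. Let $s>0$, and put*
$$\ell=\sqrt T+s,\qquad\theta=\frac{2\ell}{\sqrt p},\qquad q=\theta+(1+\theta)\frac{\sqrt{m_0}+3\ell}{\sqrt{m-Tp}}.$$
*With probability at least $1-8T^2e^{-s^2/2}$, the iterates of Algorithm 3.1 satisfy*
$$\|x_{t+1}-x^*\|\le q\sqrt{\|x_t-x^*\|^2+\sigma^2},\qquad0\le t<T. \tag{7}$$

**Proof:** Let $G\in\mathbb R^{n\times T}$ have as columns the first $n$ coordinates of $g_0,\dots,g_{T-1}$. This matrix is standard Gaussian. Apply Lemma 2.2 to $G^{\mathsf T}$ and use (4). Except with probability at most $e^{-s^2/2}$,
$$\|P_K(Ga)\|\le(\sqrt{m_0}+\ell)\|a\|\qquad\forall a\in\mathbb R^T. \tag{8}$$
Since (8) holds for all $a$ at once, it applies to vectors that depend on $G$. We work on the event where (8) and the bounds of Lemmas 3.1 and 3.2 hold. Its complement has probability at most
$$(2T^2+5T+1)e^{-s^2/2}\le8T^2e^{-s^2/2}.$$

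Put $D_t=M^{-1/2}\operatorname{diag}(d_0,\dots,d_t)$. By (6) and the first assertion of Lemma 3.2,
$$h_t-M^{-1/2}\Gamma^{\mathsf T}U_ta_t=V_t(c_t-D_ta_t)-M^{-1/2}\sum_{j\le t}a_{t,j}g_j.$$
Take the first $n$ coordinates, and pad $a_t$ with zeros. This gives
$$x_t-M^{-1/2}B_\circ^{\mathsf T}U_ta_t=x^*-M^{-1/2}Ga_t+e_t, \tag{9}$$
where
$$\|e_t\|\le\|c_t-D_ta_t\|\le\theta\|h_t\|+2\ell M^{-1/2}\|a_t\|.$$
By Lemma 2.1 and (8),
$$\|x_{t+1}-x^*\|\le\theta\|h_t\|+\frac{\sqrt{m_0}+3\ell}{\sqrt M}\|a_t\|.$$
Finally, $\|a_t\|\le(1+\theta)\|h_t\|$ and $\|h_t\|^2=\|x_t-x^*\|^2+\sigma^2$. This proves (7). ■

**Corollary 3.1:** *Suppose that (C1) and (C2) hold and that $m_0\le m$. Let $0<\beta<1/2$, and assume that $\delta:=m^{-(1-2\beta)/3}\le1/4$. Choose $T=\lfloor m^\beta\rfloor$ and $p=\lceil m^{(2-\beta)/3}\rceil$. With probability at least $1-8T^2e^{-T/2}$, inequality (7) holds with*
$$q=\sqrt{m_0/m}+30\delta.$$

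**Proof:** We have $T\le p$ and $Tp\le2\delta m\le m/2$, so (C3) holds. Also $\sqrt{T/m}\le\sqrt{T/p}\le\delta$. Take $s=\sqrt T$. Then
$$\theta\le4\delta,\qquad3\ell/\sqrt M\le9\delta,\qquad\sqrt{m/M}\le1+2\delta.$$
The factor in Theorem 3.1 is therefore at most $4\delta+(1+4\delta)(\sqrt{m_0/m}+11\delta)\le\sqrt{m_0/m}+30\delta$. ■

**Remark 3.2:** If $q<1$, then (7) gives
$$\|x_t-x^*\|^2\le q^{2t}\|x_0-x^*\|^2+\frac{q^2}{1-q^2}\sigma^2,\qquad t\le T.$$
During these iterations the error decreases strictly while it exceeds $\sigma q/\sqrt{1-q^2}$. Once it is at most this level, it stays so. If $m_0/m$ tends to a limit in $(0,1)$, the squared level is asymptotic to $\sigma^2m_0/(m-m_0)$. This is the small-noise squared error of the exact solution of (VIP) [21].

We next remove the restriction $t\le T$ for noiseless data. Restarting directly would violate (C2), because the current point depends on $B$. We hide this dependence with artificial noise. The following deterministic step handles the rare runs that fail.

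**Lemma 3.3:** *Suppose that (C1) holds, that $y=Bx^*$, and that for some $\mu>0$ and $\kappa\ge1$,*
$$\mu\|h\|\le\|Bh\|\le\kappa\mu\|h\|\qquad\forall h\in K.$$
*For $x\in C$, define*
$$\bar x=P_C(x-\mu^{-2}Ax),\qquad x^+=x+\alpha(\bar x-x),\qquad\alpha=\frac1{2+2\kappa^2}. \tag{10}$$
*Then $x^+\in C$ and $\|Bx^+-y\|^2\le(1-\alpha/2)\|Bx-y\|^2$.*

**Proof:** The point $x^+$ lies in $C$ by convexity. Put $h=x-x^*$ and $k=\bar x-x^*$, both in $K$. By (3),
$$\langle Bh,Bk\rangle\le\mu^2\langle h-k,k\rangle\le\tfrac12\mu^2\big(\|h\|^2-\|k\|^2\big).$$
Let $F=\|Bh\|^2+\mu^2\|k\|^2$. The last inequality gives $2\langle Bh,Bh-Bk\rangle\ge F$. The Cauchy–Schwarz inequality gives $\|Bh-Bk\|^2\le(1+\kappa^2)F$. Hence
$$\|Bx^+-y\|^2\le\|Bh\|^2-\alpha F+\alpha^2(1+\kappa^2)F=\|Bh\|^2-\tfrac12\alpha F.$$
Since $F\ge\|Bh\|^2$, the claim follows. ■

---

**Algorithm 3.2** The restarted projection method

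**Initialization:** Put $T=\lfloor m^{1/5}\rfloor$, $p=\lceil m^{3/5}\rceil$, $\Lambda=\log^2m$, and $R_j=e^{-j\Lambda}$ for $j\in\mathbb Z$. Take $x=x_0\in C$.

**Step 1.** If $Bx=y$, stop. Otherwise let $j$ satisfy $R_{j+1}<\|Bx-y\|\le R_j$.

**Step 2.** Draw a new $g\sim N(0,I_n)$. Run Algorithm 3.1 from $P_C(x+m^3R_jg)$. At the first iterate $x'$ with $\|Bx'-y\|\le R_{j+1}$, set $x=x'$ and return to Step 1.

**Step 3.** If no such iterate occurs, keep the old $x$. Repeat (10) with $\mu=1$ and $\kappa=3\sqrt m$ until $\|Bx-y\|\le R_{j+1}$. Return to Step 1.

---

We count each projection as one iteration. The points passed to Step 1 are called *accepted*.

**Theorem 3.2:** *There is an absolute constant $m_1$ with the following property. Suppose that (C1) and (C2) hold with $\sigma=0$ and a fixed $x_0\in C$, and that*
$$m\ge m_1,\qquad m-m_0\ge m^{4/5}\log^3m.$$
*Then $q:=\sqrt{m_0/m}+30m^{-1/5}<1$. There is an event $\Omega$, depending only on $B$ and of probability at least $1-2e^{-T/2}$, on which $x^*$ is the unique solution of (VIP) and the accepted points of Algorithm 3.2 reach or converge to $x^*$.*

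*For $0<\varepsilon\le\|x_0-x^*\|$, let $N_\varepsilon$ be the number of iterations until an accepted point is within $\varepsilon$ of $x^*$. Then*
$$\mathbb E[N_\varepsilon\mathbf 1_\Omega]\le\Big(1+\frac5{\log m}\Big)\frac{\log(\|x_0-x^*\|/\varepsilon)+3\log^2m}{\log(1/q)}. \tag{11}$$

**Proof:** Throughout, $m$ is sufficiently large. Let $\Omega$ be the event that
$$\|h\|\le\|Bh\|\le3\sqrt m\|h\|\qquad\forall h\in K. \tag{12}$$
Since $\sqrt m-\sqrt{m_0}\ge\frac12m^{3/10}\log^3m$, Lemma 2.2 with $s=\sqrt T$ gives the stated probability.

The solutions of (VIP) minimize $\|Bx-y\|$ over $C$. By (12), $x^*$ is the only one on $\Omega$. On this event, Lemma 3.3 shows that Step 3 ends within $\lceil80m\Lambda\rceil$ iterations. So the stage at any level $j$ costs at most $m^2$ iterations. Each level is visited at most once, and on entering it we have $\|x-x^*\|\le R_j$. This proves convergence.

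We have $1-q\ge\frac13m^{-1/5}\log^3m$. Therefore
$$t_*:=\Big\lceil\frac{\Lambda+\log(6m^4)}{\log(1/q)}\Big\rceil\le T.$$
Fix $j\in\mathbb Z$ and put $\tau=m^3R_j$. Call a pair $(B,z)$ *slow* if Algorithm 3.1, started at $P_Cz$, has residual larger than $R_{j+1}$ at iteration $t_*$.

First consider $z=x^*+\tau g$, which is independent of $B$. By Lemma 2.1 and Gaussian concentration, $\|P_Cz-x^*\|\le2\sqrt m\,\tau$, except with probability at most $e^{-m/2}$. Apply Corollary 3.1 with $\beta=1/5$. On $\Omega$, and outside these two exceptional events, the residual at iteration $t_*$ is at most
$$3\sqrt m\cdot q^{t_*}\cdot2\sqrt m\,\tau=6m^4q^{t_*}R_j\le R_{j+1}.$$
Consequently,
$$\mathbb P\big(\Omega,\ (B,x^*+\tau g)\text{ is slow}\big)\le e^{-m/2}+8T^2e^{-T/2}\le m^{-3}.$$

Now condition on $B$, with $\Omega$ holding, and on the history up to a visit to level $j$. The total variation distance between $N(x,\tau^2I)$ and $N(x^*,\tau^2I)$ is at most $\|x-x^*\|/\tau\le m^{-3}$. Integrating over the conditioning gives
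$$\mathbb P\big(\Omega,\ \text{level }j\text{ is visited},\ (B,x+\tau g)\text{ is slow}\big)\le2m^{-3}.$$
A stage that is not slow costs at most $t_*+1$ iterations. Thus the expected cost of level $j$ on $\Omega$ is at most
$$t_*+2\le\frac{\Lambda+5\log m}{\log(1/q)}, \tag{13}$$
where we used $\log(1/q)\le\frac15\log m$.

On $\Omega$, a level entered before accuracy $\varepsilon$ is reached satisfies $R_j>\varepsilon$ and $R_{j+1}<3\sqrt m\|x_0-x^*\|$. These inequalities define a deterministic set of at most $\Lambda^{-1}\log(\|x_0-x^*\|/\varepsilon)+3$ integers. Summing (13) over this set gives (11). ■

## 4. Optimality of the rate

We consider all methods that know $C$ and $y$ and access $B$ through products. In round $t=1,2,\dots$, such a method chooses $w_t\in\mathbb R^m$ and receives $B^{\mathsf T}w_t$. It then chooses $x_t\in\mathbb R^n$ and receives $Bx_t$. The choices are arbitrary measurable functions of the past and of an independent random seed. Projections and all other computations are free.

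Algorithm 3.1, started at $0$, uses one round per iteration. Any method based on $k$ evaluations of $A$, including those of [1], fits into $k+1$ rounds.

**Theorem 4.1:** *Let $C\subset\mathbb R^n$ be a subspace of dimension $d\le m$, so that $m_0=d$. Let $\sigma=0$, and let $x^*$ be uniform on the unit sphere of $C$ and independent of $B$. Let $T\ge1$ and $s>0$ be such that $d':=d-(T+1)^2>(\sqrt{2T}+s)^2$. Put*
$$\vartheta=\Big(\frac{\sqrt m+\sqrt{2T}+s}{\sqrt{d'}-\sqrt{2T}-s}\Big)^2,\qquad\eta=\frac{s^2}{d'},\qquad\Theta=\frac{\vartheta+\eta T}{1-\eta}.$$
*For every method as above, with probability at least $1-4Te^{-s^2/2}$,*
$$\|x_t-x^*\|^2\ge\frac1{1+\Theta+\dots+\Theta^t}\ge\frac{\Theta^{-t}}{t+1},\qquad1\le t\le T.$$

**Proof:** The restriction of $B$ to $C^\perp$ is independent of $(B|_C,x^*)$, so it may be included in the seed. Projecting $x_t$ onto $C$ does not increase its error. We may therefore assume that $C=\mathbb R^d$.

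Put $X_0=\{0\}$ and $Y_0=\{0\}$, and define
$$Y_t=Y_{t-1}+BX_{t-1}+\operatorname{span}(y,w_t),\qquad Z_t=X_{t-1}+B^{\mathsf T}Y_t,\qquad X_t=Z_t+\mathbb Rx_t.$$
Let $\tilde X_t=X_t+\mathbb Rx^*$ and $\tilde X_{-1}=\{0\}$. Then $B\tilde X_{t-1}\subset Y_t$ and $B^{\mathsf T}Y_t\subset X_t$. Consider the orthogonal increments
$$E_t=\tilde X_{t-1}\ominus\tilde X_{t-2},\qquad W_t=Y_t\ominus Y_{t-1}.$$
We have $\dim E_1=1$, $\dim W_t\le\dim E_t+1$ and $\dim E_{t+1}\le\dim W_t+1$. Hence $\dim E_t\le2t-1$, $\dim W_t\le2t$ and $\dim\tilde X_t\le(t+1)^2$.

Put $f_t=P_{X_t^\perp}x^*$ and $f_t'=P_{Z_t^\perp}x^*$. Since $x_t\in X_t$, it suffices to bound $\|f_t\|$ from below.

*Two singular value bounds.* Condition on $x^*$ and the seed, and reveal
$$B|_{\tilde X_0},\ B^{\mathsf T}|_{Y_1},\ B|_{\tilde X_1},\ B^{\mathsf T}|_{Y_2},\ \dots$$
Each subspace is determined before the corresponding restriction is revealed. By Lemma 2.3, the maps $P_{Y_{t-1}^\perp}B|_{E_t}$ and $P_{\tilde X_{t-1}^\perp}B^{\mathsf T}|_{W_t}$ are conditionally standard Gaussian. By Lemma 2.2, except with probability at most $2e^{-s^2/2}$,
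$$\|P_{Y_{t-1}^\perp}Bv\|\le(\sqrt m+\sqrt{2T}+s)\|v\|\qquad\forall v\in E_t, \tag{14}$$
$$\|P_{\tilde X_{t-1}^\perp}B^{\mathsf T}w\|\ge(\sqrt{d'}-\sqrt{2T}-s)\|w\|\qquad\forall w\in W_t. \tag{15}$$

*A symmetry bound.* Here we do not condition on $x^*$. Let $\mathcal I_t$ consist of the seed, $y$, $B|_{X_{t-1}}$ and $B^{\mathsf T}|_{Y_t}$. We claim that, given $\mathcal I_t$, the law of $(B,x^*)$ is invariant under
$$(B,x^*)\mapsto(BO^{\mathsf T},Ox^*)$$
for every orthogonal $O$ that fixes $Z_t$ pointwise.

Given only the seed and $y$, invariance holds for all $O$, because the map preserves both $y$ and the joint law. Suppose that it holds for the group fixing $X_{t-1}$, just before $B^{\mathsf T}|_{Y_t}$ is observed. This observation is equivariant: it is sent to $OB^{\mathsf T}|_{Y_t}$. Conditioning on it leaves invariance under its stabilizer, which is the group fixing $Z_t$. The subgroup fixing $X_t$ leaves the next observation $B|_{X_t}$ unchanged, so invariance under that subgroup persists. The claim follows by induction.

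Thus, when $f_t'\ne0$, its direction is conditionally uniform in $Z_t^\perp$, a space of dimension at least $d'$. The point $x_t$ is determined by $\mathcal I_t$. A coordinate of a uniform unit vector in $\mathbb R^\nu$ exceeds $s/\sqrt\nu$ in absolute value with probability at most $2e^{-s^2/2}$ [22, Lemma 2.2]. Hence, except with this probability,
$$\|f_t\|^2\ge(1-\eta)\|f_t'\|^2. \tag{16}$$

*The recursion.* Assume (14)–(16) for all $t\le T$. Put $\pi_0=0$ and $\pi_t=\|f_t\|^2/\|f_{t-1}\|^2$. The argument below shows inductively that the $f_t$ are nonzero.

Let $e=f_{t-1}/\|f_{t-1}\|$, so that $\tilde X_{t-1}=X_{t-1}\oplus\mathbb Re$. For $t\ge2$ we have $f_{t-2}\in\tilde X_{t-2}$ and $\langle f_{t-1},f_{t-2}\rangle=\|f_{t-1}\|^2$. Therefore
$$\|P_{E_t}e\|^2\le1-\pi_{t-1},$$
and this also holds for $t=1$. Let $w\in W_t$. Since $B\tilde X_{t-2}\subset Y_{t-1}\perp w$, we have $\langle B^{\mathsf T}w,e\rangle=\langle w,BP_{E_t}e\rangle$. By (14) and (15),
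$$|\langle B^{\mathsf T}w,e\rangle|\le b\,\|P_{\tilde X_{t-1}^\perp}B^{\mathsf T}w\|,\qquad b^2:=\vartheta(1-\pi_{t-1}).$$
As $Z_t=X_{t-1}+B^{\mathsf T}W_t$, the Cauchy–Schwarz inequality gives
$$\|f_t'\|^2=\min_{w\in W_t}\Big\{\big(\|f_{t-1}\|-\langle B^{\mathsf T}w,e\rangle\big)^2+\|P_{\tilde X_{t-1}^\perp}B^{\mathsf T}w\|^2\Big\}\ge\frac{\|f_{t-1}\|^2}{1+b^2}.$$
Together with (16), this yields
$$\frac1{\pi_t}\le\frac{1+\vartheta(1-\pi_{t-1})}{1-\eta}. \tag{17}$$

Let $\Sigma_t=1+\Theta+\dots+\Theta^t$ and $\Sigma_{-1}=0$. We show that $\pi_t\ge\Sigma_{t-1}/\Sigma_t$. This holds for $t=0$. If it holds for $t-1$, then $1-\pi_{t-1}\le\omega:=\Theta^{t-1}/\Sigma_{t-1}$. Since $\Theta\ge1$, we have $\omega\ge1/T$. So (17) gives
$$\frac1{\pi_t}\le1+\frac{\eta+\vartheta\omega}{1-\eta}\le1+\Theta\omega=\frac{\Sigma_t}{\Sigma_{t-1}}.$$
Multiplying these bounds gives $\|f_t\|^2\ge1/\Sigma_t$. ■

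**Remark 4.1:** Take $s=\sqrt T$, with $T\to\infty$ and $T=o(\sqrt{m_0})$. Then $\Theta=(1+o(1))m/m_0$. By averaging, every method has a fixed unit vector $x^*$ for which, with probability tending to one,
$$\|x_t-x^*\|\ge\frac1{\sqrt{t+1}}\Big((1-o(1))\sqrt{m_0/m}\Big)^t,\qquad t\le T.$$
If $m_0/m$ tends to a limit in $(0,1)$, this matches the exponential rate of Corollary 3.1 for every $\beta<1/2$. The statement concerns the worst case over $C$. It does not exclude faster methods for a particular set.

## 5. Applications to signal processing problems

**Example 5.1 (Sparse signals):** Let $x^*$ have $k\ge1$ nonzero entries, and let $C=\{x:\|x\|_1\le\|x^*\|_1\}$. This is the setting of [1, Example 5.3]. The standard estimate from [2,3] gives, for $\lambda\ge0$,
$$m_0\le\mathbb E\operatorname{dist}\big(g,\lambda\,\partial\|\cdot\|_1(x^*)\big)^2\le k(1+\lambda^2)+ne^{-\lambda^2/2}.$$
With $\lambda^2=2\log(n/k)$ we obtain $m_0\le2k\log(en/k)$. Under the assumptions of Corollary 3.1, inequality (7) therefore holds with
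$$q=\sqrt{\frac{2k\log(en/k)}m}+30\delta.$$
Sparsity and ambient dimension enter the guarantee only through $m_0$.

For instance, let $k\approx\sqrt n$, $m\approx2m_0$ and $\sigma=0$. For large $m$, Algorithm 3.1 gains a decimal digit every seven iterations. The bound of [5] at this sample size requires on the order of $\sqrt n/\log n$ iterations per digit.

**Example 5.2 (Low-rank matrices):** Let $x^*$ be an $n_1\times n_2$ matrix of rank $r$, and let $C$ be the nuclear norm ball with $x^*$ on its boundary. Then $m_0\le3r(n_1+n_2-r)+1$ [2,3]. The same algorithms apply, and the ambient dimension $n_1n_2$ does not appear in the rate.

**Remark 5.1:** Theorem 3.1 tolerates an inexact radius or an approximately structured signal. Let $x^*\in\mathbb R^n$ be arbitrary, fix any $x^\circ\in C$, and define $K$ and $m_0$ at $x^\circ$. The derivation of (9) does not use $x^*\in C$. Applying Lemma 2.1 at $x^\circ$ gives, with the same probability,
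$$\|x_{t+1}-x^*\|\le q\sqrt{\|x_t-x^*\|^2+\sigma^2}+2\|x^*-x^\circ\|,\qquad t<T.$$

## 6. Conclusions

For Gaussian measurements, the statistical dimension that locates the phase transition also determines the best worst-case speed of recovery. A method with one projection per iteration attains the factor $\sqrt{m_0/m}+o(1)$ for every closed convex constraint and every ambient dimension. It does so for polynomially many iterations, and when the factor is below one the error does not oscillate above the noise floor. For noiseless data outside a window of width $m^{4/5}\log^3m$ at the transition, random restarts extend the rate to arbitrary accuracy in expected cost.

The results have several limits. They concern a fixed signal, a Gaussian matrix and exact arithmetic. With noise, they control the distance to the signal, not the distance to the solution of (VIP). The explicit bounds become informative only at sample sizes much larger than those tested in [1], and we report no numerical experiments. The decomposition (9) holds with any measurable map in place of $P_C$, so it may also be useful for nonconvex denoisers. Extending the sharp rate to non-Gaussian matrices remains open.
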